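\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\nul}{\mathbf{null}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\tr}{\mathbf{tr}}

\begin{document}
\title{An Exact Integral Criterion for Consensus on\\ Matrix-weighted Time-varying Networks of Finite Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the integral of the Laplacian decides the limiting behavior of an undirected time-varying network with positive semi-definite matrix weights. A family of weights is said to be of finite type if its members are uniformly comparable to nonnegative combinations of finitely many fixed rank-one matrices. For locally integrable weights from such a family, every solution converges, and the limits are exactly the vectors on which the integrated Laplacian form is finite. Average consensus then holds if and only if the algebraic connectivity of the integrated Laplacian tends to infinity. No dwell time, periodicity, bound on the weights, or hypothesis on transition matrices is needed. Conversely, among families closed under scaling, this description of the limits holds for all networks only if the family is of finite type. Every other semialgebraic family allows three agents to oscillate forever. We also give a sharp series test for comparability constants that grow with time, and we illustrate the results with two examples.
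\end{abstract}

\section{Introduction}

In a consensus protocol, each agent moves in response to the differences between its state and those of its neighbors. When the states are vectors, an edge may act differently in different directions, and its weight becomes a matrix. Such models appear in bearing-based formation control, in opinion dynamics with several topics, and in arrays of coupled oscillators \cite{trinh,tuna}. A connected graph no longer guarantees agreement in this setting. On a fixed network, consensus holds exactly when the null space of the matrix-valued Laplacian is the consensus subspace \cite{trinh}.

For undirected time-varying networks with scalar weights the theory is complete. All solutions converge, and consensus holds if and only if the edges whose weights have infinite integral form a connected graph \cite{cao,ht}. Pan, Shao, Mesbahi, Xi and Li \cite{pan} introduced the matrix-weighted integral network in order to treat matrix weights. Under a dwell-time assumption, they proved that a null space condition on consecutive time spans is necessary for consensus \cite[Theorem 10]{pan}. Their main theorem \cite[Theorem 12]{pan} obtains sufficiency by assuming, in addition, that the transition matrices over these spans contract by a common factor. The two conditions meet for periodic networks \cite[Theorem 13]{pan}. The extension to cluster consensus in \cite[Theorem 2]{cluster} keeps the contraction hypothesis. Recent work on directed signed networks assumes a dwell time or a definite grounded Laplacian \cite{niu1,niu2}.

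Two other lines of work are relevant. In adaptive control, a system $\dot x=-S(t)x$ with $S(t)\succeq0$ is known to be asymptotically stable if the integrals of $S$ over consecutive spans lie between $a_lI$ and $b_lI$, where
\begin{equation}
\sum_l \frac{a_l}{1+b_l^2}=\infty; \label{eq:gpe}
\end{equation}
see \cite{praly,bo}. Chitour, Mason and Prandi \cite[Theorem 1.5]{cmp} proved that no weaker condition on $(a_l,b_l)$ suffices. In discrete time, convergence is known for products of finitely many paracontractions \cite{ekn}, and for weighted projections onto finitely many convex sets with a common point when each set receives infinite total weight \cite{ac}. Displacement estimates for products of projections are given in \cite{kkm,gt}. These results do not identify the matrix weights for which the scalar theory remains true.

We identify these weights. They form the families of finite type, which include scalar weights, finitely many matrices with arbitrary gains, and all positive definite matrices with a given bound on the condition number. For such families, the contraction over any time span is bounded on both sides in terms of the integral network, with constants independent of the span (Theorem \ref{thm:estimate}). This replaces the contraction hypothesis of \cite{pan} by a necessary and sufficient condition on the integral network alone, and it removes the dwell time (Theorem \ref{thm:main}). Theorem \ref{thm:series} gives the exact rate at which the comparability constant may grow. The restriction on the weights, which \cite[Theorem 12]{pan} does not make, is unavoidable. The description of the limits fails for every family that is not of finite type (Theorem \ref{thm:two}), and for semialgebraic families convergence itself fails (Theorem \ref{thm:three}). To our knowledge, the two-sided estimate, the series test and this classification are new.

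Notation and two cited lemmas are collected in \S\ref{sec:pre}, and the problem is stated in \S\ref{sec:problem}. The consensus conditions are proved in \S\ref{sec:finite} and the converse results in \S\ref{sec:beyond}. Examples follow in \S\ref{sec:examples}, and \S\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\underline n=\{1,\dots,n\}$, $e_i$ for the standard basis vectors, and $\|\cdot\|$ for the Euclidean and spectral norms. The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\le\lambda_2(M)\le\cdots$, and $M\preceq M'$ means that $M'-M$ is positive semi-definite. For $M\succeq0$, diagonalization gives
\begin{equation}
z^\top M(I+M)^{-1}z=\min_p\big(\|z-p\|^2+p^\top Mp\big). \label{eq:min}
\end{equation}
Since $(1-e^{-\theta\lambda})^2\le\min\{1,\lambda\}$ for $\lambda\ge0$ and $\theta\in[0,1]$, we also have, for all vectors $u,v$,
\begin{equation}
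\|e^{-\theta M}u-u\|\le\|u-v\|+(v^\top Mv)^{1/2},\qquad \theta\in[0,1]. \label{eq:near}
\end{equation}

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. The next two results are used only in \S\ref{sec:beyond}.

\begin{lem}[{Curve selection \cite[Proposition 8.1.13]{bcr}}]\label{lem:curve}
Let $X\subseteq\R^m$ be semialgebraic and let $x$ lie in its closure. There is a real-analytic map $\psi:(-1,1)\to\R^m$ with $\psi(0)=x$ and $\psi(s)\in X$ for $0<s<1$.
\end{lem}

\begin{lem}[{Rellich; see \cite[Chapter II, \S6]{kato}}]\label{lem:rellich}
Let $A(s)$ be real symmetric and real-analytic near $s=0$. Then, near $s=0$, $A(s)=Q(s)^\top\Lambda(s)Q(s)$ with $Q(s)$ orthogonal, $\Lambda(s)$ diagonal, and both real-analytic.
\end{lem}

\section{Problem Formulation}\label{sec:problem}

There are $n\ge2$ agents with states $x_i(t)\in\R^d$. A network $\cG(t)$ assigns to each pair $i\ne j$ a symmetric $d\times d$ weight $A_{ij}(t)=A_{ji}(t)\succeq0$, which is zero when the edge is absent. The protocol is $\dot x_i=-\sum_{j\neq i}A_{ij}(t)(x_i-x_j)$. With the states stacked in $x\in\R^{dn}$, it reads
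\begin{equation}
\dot x(t)=-L(t)x(t),\qquad L(t)=\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top\otimes A_{ij}(t). \label{eq:sys}
\end{equation}
The following assumption is in force throughout.

\textbf{Assumption 1.} The weights are measurable and locally integrable on $[0,\infty)$.

Solutions are locally absolutely continuous. For a time span $[\tau_1,\tau_2)$, define the transition matrix by $x(\tau_2)=\Phi(\tau_1,\tau_2)x(\tau_1)$. It is invertible, so a solution may be prescribed at any time. Its norm is at most one, because
\begin{equation}
\|x(\tau_1)\|^2-\|x(\tau_2)\|^2=2\int_{\tau_1}^{\tau_2}x^\top Lx\,dt. \label{eq:energy}
\end{equation}
The consensus subspace $\cR=\mathbf{range}(\mathbf 1_n\otimes I_d)$ is fixed pointwise by the flow, and $\cR^\perp$ is invariant.

\begin{defn}
System \eqref{eq:sys} admits \emph{average consensus} if $x_i(t)\to\frac1n\sum_jx_j(0)$ for every $i$ and every initial state. Equivalently, every solution converges to a point of $\cR$.
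\end{defn}

\begin{defn}
The \emph{integrated Laplacian} and the \emph{finite-energy subspace} are
\[
G_{[\tau_1,\tau_2)}=\int_{\tau_1}^{\tau_2}L(t)\,dt,\qquad
\cN=\Big\{v\in\R^{dn}\;\Big|\;\int_0^\infty v^\top L(t)v\,dt<\infty\Big\}.
\]
An edge $(i,j)$ is \emph{persistent} if $\lambda_1\big(\int_0^TA_{ij}\,dt\big)\to\infty$ as $T\to\infty$.
\end{defn}

The Laplacian of the integral network of \cite{pan} is $G_{[\tau_1,\tau_2)}/(\tau_2-\tau_1)$. Since $L(t)\succeq0$, the set $\cN$ is a subspace, and it contains $\cR$. The consensus criterion to be studied is
\begin{equation}
\lim_{T\to\infty}\lambda_{d+1}\big(G_{[0,T)}\big)=\infty. \label{eq:crit}
\end{equation}
Its validity will depend on the set from which the weights are drawn.

\begin{defn}
A \emph{weight family} is a nonempty set $\cW$ of positive semi-definite $d\times d$ matrices that is closed under multiplication by nonnegative scalars. It need not be convex or topologically closed. For a finite nonempty set $\cD\subset\R^d\setminus\{0\}$ and $\kappa\ge1$, let $\cW(\cD,\kappa)$ consist of the symmetric matrices $A$ such that
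\begin{equation}
B\preceq A\preceq\kappa B\quad\text{for some}\quad B=\sum_{a\in\cD}w_a\,aa^\top,\quad w_a\ge0. \label{eq:type}
\end{equation}
A weight family is of \emph{finite type} if it is contained in some $\cW(\cD,\kappa)$. A network is of finite type if all its weights lie in one such family.
\end{defn}

Nonnegative combinations of finitely many positive semi-definite matrices form a family of finite type, with $\kappa=1$. For $\cD=\{e_1,\dots,e_d\}$, the family $\cW(\cD,\kappa)$ contains all nonnegative diagonal matrices and all positive definite matrices of condition number at most $\kappa$. Thus the eigenvectors of the weights may vary continuously, and the coefficients $w_a$ may have unrelated sizes. Finite unions and sums of families of finite type are again of finite type.

\section{Consensus on Matrix-weighted Time-varying Networks of Finite Type}\label{sec:finite}

We begin with three facts that hold for arbitrary weights.

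\begin{lem}\label{lem:general}
For every network the following statements hold.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:crit} is equivalent to $\cN=\cR$.
\item[(ii)] For every solution $x$ and every $v\in\R^{dn}$,
\[
\|x(\tau_2)-v\|^2+\int_{\tau_1}^{\tau_2}x^\top Lx\,dt\le\|x(\tau_1)-v\|^2+v^\top G_{[\tau_1,\tau_2)}v.
\]
\item[(iii)] If for each $\epsilon>0$ some solution satisfies $\limsup_{t\to\infty}\|x(t)-v\|\le\epsilon$, then some solution converges to $v$. In particular, every $v\in\cN$ is the limit of a solution.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(i) The number $\lambda_{d+1}(G_{[0,T)})$ is the minimum of $v^\top G_{[0,T)}v$ over unit vectors $v\in\cR^\perp$, and it is nondecreasing in $T$. A unit vector of $\cN\cap\cR^\perp$ keeps it bounded. Conversely, suppose it is bounded by $C$. The unit vectors $v\in\cR^\perp$ with $v^\top G_{[0,T)}v\le C$ form nonempty compact sets that decrease with $T$. A common point of these sets lies in $\cN\setminus\cR$.

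(ii) Integrate $\frac{d}{dt}\|x-v\|^2=-2x^\top Lx+2v^\top Lx\le-x^\top Lx+v^\top Lv$.

(iii) Bounded functions, modulo those tending to zero, form a normed space under $\limsup_{t\to\infty}\|\cdot\|$. The classes of solutions form a finite-dimensional subspace, which is therefore closed. By hypothesis the class of the constant $v$ lies in its closure. This proves the first claim. If $v\in\cN$, then by (ii) the solution with $x(\tau)=v$ satisfies $\|x(t)-v\|^2\le\int_\tau^\infty v^\top Lv$ for all $t\ge\tau$. This bound tends to zero as $\tau\to\infty$.
\end{IEEEproof}

Hence \eqref{eq:crit} is always necessary for average consensus. For sufficiency we need to show that a solution which dissipates little energy stays near one constant vector of small energy. We first prove this when finitely many directions are involved.

\begin{lem}\label{lem:gap}
Let $b_1,\dots,b_m\in\R^N$ be unit vectors. There is a constant $K\ge1$, depending only on these vectors, with the following property. Let $M(t)=\sum_kw_k(t)b_kb_k^\top$, where the $w_k\ge0$ are integrable on $[\tau_1,\tau_2]$. Let $\dot y=-My$ and $E_y=\int_{\tau_1}^{\tau_2}y^\top My\,dt$. Then some $p\in\R^N$ satisfies
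\[
\max_{\tau_1\le t\le\tau_2}\|y(t)-p\|^2\le KE_y,\qquad\int_{\tau_1}^{\tau_2}p^\top Mp\,dt\le4E_y.
\]
\end{lem}

\begin{IEEEproof}
If $E_y=0$, then $My=0$ almost everywhere, and $p=y(\tau_1)$ works. Assume $E_y>0$.

For $J\subseteq\underline m$, let $Z_J=\{z\mid b_k^\top z=0\text{ for all }k\in J\}$. Norms on $\R^N/Z_J$ are equivalent and there are finitely many sets $J$. So there is an $h\ge1$ such that
\[
\mathrm{dist}(z,Z_J)\le h\max_{k\in J}|b_k^\top z|\quad\text{for all $z$ and $J$},
\]
where an empty maximum is zero. Put $\rho_j=(5h)^j\sqrt{E_y}$. One of the $m+1$ disjoint intervals $(\rho_j,\rho_{j+1}]$, $0\le j\le m$, contains none of the $m$ numbers $|b_k^\top y(\tau_1)|$. Fix such a $j$. Let $r=h\rho_j$, let $J=\{k\mid|b_k^\top y(\tau_1)|\le\rho_j\}$, and let $p$ be the orthogonal projection of $y(\tau_1)$ onto $Z_J$. Then
\[
E_y\le r^2,\qquad\|y(\tau_1)-p\|\le r,\qquad|b_k^\top p|>5r-r=4r\quad(k\notin J).
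\]
At any time at which $\|y-p\|\le2r$, it follows that
\begin{equation}
|b_k^\top(y-p)|\le2r\le|b_k^\top y|\qquad(k\notin J). \label{eq:far}
\end{equation}
For almost every such time,
\[
\frac{d}{dt}\|y-p\|^2=-2\sum_{k\in J}w_k(b_k^\top y)^2-2\sum_{k\notin J}w_k\,\big(b_k^\top(y-p)\big)(b_k^\top y)\le2y^\top My.
\]
Up to the first time at which $\|y-p\|=2r$, we therefore have $\|y-p\|^2\le r^2+2E_y\le3r^2$. By continuity there is no such time. This proves the first bound with $K=3h^2(5h)^{2m}$, and shows that \eqref{eq:far} holds on the whole span. By \eqref{eq:far}, $|b_k^\top p|\le2|b_k^\top y|$ for $k\notin J$, while $b_k^\top p=0$ for $k\in J$. Thus $p^\top Mp\le4y^\top My$, which gives the second bound.
\end{IEEEproof}

The next lemma transfers this information to comparable weights. It is a variant of the output injection argument of adaptive control \cite{anderson}.

\begin{lem}\label{lem:compare}
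Let $L(t),M(t)\succeq0$ be integrable on $[\tau_1,\tau_2]$, with $\chi^{-1}M\preceq L\preceq\chi M$ for a constant $\chi\ge1$. Let $\dot x=-Lx$, $\dot y=-My$ and $x(\tau_1)=y(\tau_1)$. Then
\[
\|x(\tau_2)-y(\tau_2)\|^2+\int_{\tau_1}^{\tau_2}y^\top My\,dt\le4\chi\int_{\tau_1}^{\tau_2}x^\top Lx\,dt.
\]
\end{lem}

\begin{IEEEproof}
Put $\alpha=(x^\top Lx)^{1/2}$ and $\beta=(y^\top My)^{1/2}$. By the Cauchy--Schwarz inequality, $x^\top Ly$ and $x^\top My$ are both at most $\sqrt\chi\,\alpha\beta$. Hence
\[
\frac{d}{dt}\|x-y\|^2\le-2\alpha^2-2\beta^2+4\sqrt\chi\,\alpha\beta\le4\chi\alpha^2-\beta^2,
\]
and the claim follows by integration.
\end{IEEEproof}

We can now estimate the transition matrix from the integral network.

\begin{thm}\label{thm:estimate}
For each $n$ and $\cD$ there is a constant $c=c(n,\cD)>0$ with the following property. Suppose that the weights lie in $\cW(\cD,\kappa)$ on $[\tau_1,\tau_2)$, and write $\Phi=\Phi(\tau_1,\tau_2)$ and $G=G_{[\tau_1,\tau_2)}$. Then
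\begin{equation}
c\,G\big(\kappa I+\sqrt\kappa\,G\big)^{-1}\preceq I-\Phi^\top\Phi\preceq2\,G(I+G)^{-1}, \label{eq:twosided}
\end{equation}
and every solution satisfies
\begin{equation}
c\,\|x(\tau_2)-x(\tau_1)\|^2\le\sqrt\kappa\,\big(\|x(\tau_1)\|^2-\|x(\tau_2)\|^2\big). \label{eq:disp}
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $z=x(\tau_1)$ and $E_x=\int_{\tau_1}^{\tau_2}x^\top Lx\,dt$. By \eqref{eq:energy}, $z^\top(I-\Phi^\top\Phi)z=2E_x$. The upper bound in \eqref{eq:twosided} follows by minimizing over $v$ in Lemma \ref{lem:general}(ii) and using \eqref{eq:min}.

For $A\in\cW(\cD,\kappa)$, the coefficient vectors $(w_a)$ satisfying \eqref{eq:type} form a nonempty compact convex set. Its element of least norm is a semialgebraic function of $A$ by the Tarski--Seidenberg theorem, and hence a Borel function. Also $w_a\|a\|^2\le\tr A$. We thus obtain matrices $B_{ij}(t)\preceq A_{ij}(t)\preceq\kappa B_{ij}(t)$ with integrable coefficients.

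Let $\chi=\sqrt\kappa$, and let $M(t)$ be the Laplacian with weights $\chi B_{ij}(t)$. Then $\chi^{-1}M\preceq L\preceq\chi M$. Moreover, $M$ has the form required in Lemma \ref{lem:gap}, where the $b_k$ are the normalized vectors $(e_i-e_j)\otimes a$ with $a\in\cD$. In particular, $K$ depends only on $n$ and $\cD$. Let $\dot y=-My$ with $y(\tau_1)=z$. Lemma \ref{lem:compare} gives $E_y\le4\chi E_x$. Lemma \ref{lem:gap} then provides a vector $p$ with
\[
\|z-p\|^2\le4K\chi E_x,\qquad p^\top Gp\le\chi\int_{\tau_1}^{\tau_2}p^\top Mp\,dt\le16\chi^2E_x.
\]
Applying \eqref{eq:min} to $G/\chi$, we obtain
\[
z^\top G(\chi^2I+\chi G)^{-1}z\le\chi^{-1}\|z-p\|^2+\chi^{-2}p^\top Gp\le(4K+16)E_x.
\]
The same two lemmas give
\[
\|x(\tau_2)-z\|\le\|x(\tau_2)-y(\tau_2)\|+2\sqrt{KE_y}\le6\sqrt{K\chi E_x}.
\]
Both remaining claims follow with $c=1/(18K)$.
\end{IEEEproof}

Let $\mu_{d+1}$ be the $(d+1)$-th largest eigenvalue of $\Phi^\top\Phi$, and let $\gamma=\lambda_{d+1}(G)$. By monotonicity of eigenvalues, \eqref{eq:twosided} yields
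\begin{equation}
\frac{c\,\gamma}{\kappa+\sqrt\kappa\,\gamma}\le1-\mu_{d+1}\le\frac{2\gamma}{1+\gamma}. \label{eq:mu}
\end{equation}
Lemma 9 of \cite{pan} states that $\mu_{d+1}<1$ if and only if $\gamma>0$. The bounds \eqref{eq:mu} make this quantitative, independently of the length of the span, the number of switches and the size of the weights. This uniformity leads to the main result.

\begin{thm}\label{thm:main}
Let $\cG(t)$ be a network of finite type satisfying \textbf{Assumption 1}. Then every solution of \eqref{eq:sys} converges, and the set of limits is exactly $\cN$. In particular, \eqref{eq:sys} admits average consensus if and only if
\[
\lim_{T\to\infty}\lambda_{d+1}\Big(\int_0^TL(t)\,dt\Big)=\infty.
\]
\end{thm}

\begin{IEEEproof}
The function $\|x(t)\|^2$ is nonincreasing, so it converges. By \eqref{eq:disp}, $x(t)$ satisfies the Cauchy criterion and has a limit $x^*$.

Fix $\tau$ and put $\epsilon_\tau=(\kappa/c)(\|x(\tau)\|^2-\|x^*\|^2)$. We have $G(\kappa I+\sqrt\kappa\,G)^{-1}\succeq\kappa^{-1}G(I+G)^{-1}$. Therefore, by \eqref{eq:twosided} and \eqref{eq:min}, the set
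\[
\big\{p\;\big|\;\|x(\tau)-p\|^2+p^\top G_{[\tau,T)}p\le\epsilon_\tau\big\}
\]
is nonempty for each $T>\tau$. These sets are compact and decrease with $T$. A common point belongs to $\cN$, so $\mathrm{dist}(x(\tau),\cN)^2\le\epsilon_\tau$. Letting $\tau\to\infty$ gives $x^*\in\cN$.

Every point of $\cN$ is a limit by Lemma \ref{lem:general}(iii). The last assertion now follows from Lemma \ref{lem:general}(i).
\end{IEEEproof}

The first part of the next corollary is a graph-theoretic condition without periodicity. The second gives a setting in which the contraction hypothesis of \cite{pan} holds automatically.

\begin{cor}\label{cor:tree}
Let $\cG(t)$ be of finite type.
\begin{enumerate}
\item[(i)] If the persistent edges contain a spanning tree, then \eqref{eq:sys} admits average consensus.
\item[(ii)] Suppose that $\cG(t)$ is constant on consecutive intervals $[t_k,t_{k+1})$ of length at least $\alpha>0$, and that all nonzero eigenvalues of the weights are at least $\delta>0$. Then there is a $q<1$ such that $\mu_{d+1}\le q$ on every span $[t_{k'},t_{k''})$ with $\nul(G_{[t_{k'},t_{k''})})=\cR$.
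\end{enumerate}
\end{cor}

\begin{IEEEproof}
(i) If $v\in\cN$, then $v_i=v_j$ on each persistent edge. Hence $\cN=\cR$.

(ii) The range of a matrix in $\cW(\cD,\kappa)$ is spanned by a subset of $\cD$, so finitely many ranges are possible. Let $G'$ be the sum of $(e_i-e_j)(e_i-e_j)^\top\otimes P$ over the distinct pairs of an edge $(i,j)$ and an orthogonal projection $P$ onto a range taken by $A_{ij}$ during the span. Then $G\succeq\alpha\delta G'$ and $\nul(G')=\nul(G)=\cR$. There are finitely many possible matrices $G'$. Hence $\gamma$ has a positive lower bound independent of the span, and \eqref{eq:mu} applies.
\end{IEEEproof}

\begin{rem}
The periodic networks of \cite{pan} use finitely many weights. Theorems 13 and 14 of that paper are therefore special cases of Theorem \ref{thm:main} and Corollary \ref{cor:tree}(i). The undirected scalar criterion of \cite{cao,ht} is also a special case. For $\kappa=1$, the convergence statement is a continuous-time relative of \cite{ac}. The idea of bounding displacement by the loss of squared norm, as in \eqref{eq:disp}, appears for products of projections in \cite{kkm}.
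\end{rem}

We next allow $\kappa$ to grow with time. This covers, for instance, positive definite weights whose condition numbers are unbounded.

\begin{thm}\label{thm:series}
Let $0=T_0<T_1<\cdots$ tend to infinity, and let $\gamma_l>0$ and $\kappa_l\ge1$. Consider networks such that, for a fixed $\cD$ and every $l$, the weights on $[T_l,T_{l+1})$ lie in $\cW(\cD,\kappa_l)$ and $\lambda_{d+1}(G_{[T_l,T_{l+1})})\ge\gamma_l$. If
\begin{equation}
\sum_l\min\Big\{\frac{\gamma_l}{\kappa_l},\frac1{\sqrt{\kappa_l}}\Big\}=\infty, \label{eq:series}
\end{equation}
then every such network admits average consensus. If the series converges, then some such network with $n=d=2$ and $\cD=\{e_1,e_2\}$ does not.
\end{thm}

\begin{IEEEproof}
Let $\eta_l$ denote the $l$-th term of the series.

(Sufficiency) By \eqref{eq:twosided}, a solution in $\cR^\perp$ satisfies $\|x(T_{l+1})\|^2\le(1-c\eta_l/2)\|x(T_l)\|^2$. Since $\|x(t)\|$ is nonincreasing, \eqref{eq:series} gives $x(t)\to0$.

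(Sharpness) For two agents, $z=x_1-x_2$ obeys $\dot z=-Sz$ with $S=2A_{12}$, and $\lambda_{d+1}(G)=\lambda_1(\int S)$. On each span we construct $S(t)\in\cW(\cD,\kappa_l)$ with $\int S\succeq\gamma_lI$, whose transition matrix $\Psi_l$ satisfies
\begin{equation}
\|\Psi_le_1-e_1\|\le6\pi\eta_l. \label{eq:block}
\end{equation}
A linear change of time fits any construction into the prescribed span without changing $\int S$ or $\Psi_l$. We drop the index $l$ and give two constructions.

For the first, put $\rho=(\kappa-1)/(\kappa+1)$, take $R\ge1$, and apply for unit time each of
\[
S_\pm=\gamma\begin{bmatrix}1&\pm\rho R\\ \pm\rho R&R^2\end{bmatrix}.
\]
These matrices lie between $1-\rho$ and $1+\rho$ times $\gamma\,\diag(1,R^2)$, so they belong to $\cW(\cD,\kappa)$. Also $S_++S_-\succeq\gamma I$. As $R\to\infty$, the smaller eigenvalue of $S_\pm$ tends to $\gamma(1-\rho^2)<4\gamma/\kappa$, and its eigenprojection tends to $e_1e_1^\top$. For large $R$ we get $\|e^{-S_\pm}e_1-e_1\|\le4\gamma/\kappa$, and hence $\|\Psi e_1-e_1\|\le8\gamma/\kappa$. If $\kappa<9$, then also $\|\Psi e_1-e_1\|\le2<6\pi/\sqrt\kappa$, and \eqref{eq:block} follows.

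For the second, let $\kappa\ge9$ and $\epsilon=3/\sqrt\kappa$. With $U(\phi)$ the rotation by the angle $\phi$, apply
\[
S(\phi)=U(\phi)\begin{bmatrix}\epsilon&-1\\-1&2/\epsilon\end{bmatrix}U(\phi)^\top,\qquad0\le\phi\le2\pi.
\]
This matrix has determinant one and trace at most $3/\epsilon$, so its condition number is at most $\kappa$. The solution from $e_1$ is $z(\phi)=e^{-\epsilon\phi}U(\phi)e_1$. Insert $\gamma e_2e_2^\top$ for unit time at $\phi=0$, and $\gamma e_1e_1^\top$ for unit time at $\phi=\pi/2$. These insertions do not move the solution, and they ensure $\int S\succeq\gamma I$. Now $\|\Psi e_1-e_1\|\le2\pi\epsilon=6\pi/\sqrt\kappa$. The better of the two constructions satisfies \eqref{eq:block}.

Finally, choose $l_0$ with $6\pi\sum_{l\ge l_0}\eta_l<1/2$ and prescribe $z(T_{l_0})=e_1$. Since $\|\Psi_l\|\le1$, the errors in \eqref{eq:block} at most add up. Thus $\|z(T_l)-e_1\|<1/2$ for all $l\ge l_0$, and consensus fails.
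\end{IEEEproof}

\section{Consensus on Matrix-weighted Time-varying Networks beyond Finite Type}\label{sec:beyond}

We now show that Theorem \ref{thm:main} extends to no other weight family. The counterexamples satisfy the following assumption, which implies the dwell-time assumption of \cite{pan}.

\textbf{Assumption 2.} The weights have norm at most one and are constant on each interval $[k,k+1)$, $k=0,1,\dots$.

Let $L$ be a Laplacian with weights in $\cW$. A \emph{stage} with Laplacian $L$ consists of applying $L/m$ for $m$ units of time, where the positive integer $m$ is at least the norm of every weight. The integrated Laplacian of the stage is $L$. Its transition matrix is $e^{-L}$, and its intermediate transition matrices are $e^{-\theta L}$ with $\theta\in[0,1]$. Any infinite sequence of stages is a network with weights in $\cW$ that satisfies Assumption 2.

The first step is a local test for finite type.

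\begin{lem}\label{lem:local}
A weight family $\cW$ fails to be of finite type if and only if there are a unit vector $u$, vectors $v_k$ and matrices $A_k\in\cW$ such that
\begin{equation}
v_k\to u,\qquad v_k^\top A_kv_k\to0,\qquad u^\top A_ku=1. \label{eq:escape}
\end{equation}
\end{lem}

\begin{IEEEproof}
(Sufficiency) Suppose $\cW\subseteq\cW(\cD,\kappa)$. For $v$ close to $u$ we have $|a^\top v|\ge|a^\top u|/2$ for all $a\in\cD$. Hence $v^\top Av\ge u^\top Au/(4\kappa)$ for all $A\in\cW$, which excludes \eqref{eq:escape}.

(Necessity) Suppose that \eqref{eq:escape} never occurs. Since $\cW$ is closed under scaling, each unit vector $u$ then has a radius $0<r_u\le1/(2\sqrt d)$ and a constant $C_u\ge1$ such that
\[
u^\top Au\le C_u\,v^\top Av\qquad\text{for all }A\in\cW\text{ and }\|v-u\|<r_u.
\]
Cover the unit sphere by finitely many of these balls, and let $C$ be the largest of their constants.

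Take a nonzero $A\in\cW$, with eigenvalues $\lambda_i=\lambda_i(A)$ and orthonormal eigenvectors $v_i$. Let $u_i$ be the center of a ball of the cover that contains $v_i$, and put $U=[u_1,\dots,u_d]$. This matrix is within $1/2$ of an orthogonal matrix, so its least singular value is at least $1/2$. For $\widehat A=U^\top AU$, the choice of the $u_i$ and the min-max principle give
\[
\widehat A_{ii}\le C\lambda_i,\qquad\lambda_i(\widehat A)\ge\lambda_i/4.
\]
As $\widehat A\succeq0$, its rows and columns with $\lambda_i=0$ vanish. On the remaining indices, the matrix with entries $\widehat A_{ij}/\sqrt{\lambda_i\lambda_j}$ is positive definite, with trace at most $dC$ and determinant at least $4^{-d}$. Its eigenvalues therefore lie between $c_0=(4dC)^{-d}$ and $dC$. Writing $a_i$ for the columns of $(U^{-1})^\top$, we conclude that
\[
c_0\sum_i\lambda_i\,a_ia_i^\top\preceq A\preceq dC\sum_i\lambda_i\,a_ia_i^\top.
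\]
Only finitely many matrices $U$ occur, so $\cW$ is of finite type.
\end{IEEEproof}

\begin{thm}\label{thm:two}
Let $\cW$ be a weight family that is not of finite type. There is a two-agent network with weights in $\cW$, satisfying \textbf{Assumption 2}, for which some solution converges to a point outside $\cN$. If the multiples of one suitable additional weight are allowed, the network can be chosen so that \eqref{eq:crit} holds and average consensus fails. For $d=2$, no additional weight is needed.
\end{thm}

\begin{IEEEproof}
Take $u,v_k,A_k$ as in \eqref{eq:escape}. Pass to a subsequence for which $\epsilon_k=\|u-v_k\|+(v_k^\top A_kv_k)^{1/2}$ is summable. Let stage $k$ have the weight $A_k/2$, so that it acts on $z=x_1-x_2$ through the matrices $e^{-\theta A_k}$. By \eqref{eq:near}, a solution with $z=u$ at the start of stage $j$ satisfies $\|z-u\|\le\sum_{k\ge j}\epsilon_k$ from then on. Taking $x_1+x_2=0$ and applying Lemma \ref{lem:general}(iii), we find a solution converging to $v=\frac12[u^\top,-u^\top]^\top$. Each stage contributes $1/2$ to $\int v^\top Lv$, so $v\notin\cN$.

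Now insert a stage with the weight $I-uu^\top$ after every stage. These stages fix $z=u$, so some solution still converges to $v\notin\cR$. If $w\in\cN$, the inserted stages force $w_1-w_2$ to be a multiple of $u$. The original stages then force $w_1=w_2$. Hence $\cN=\cR$, which is \eqref{eq:crit}.

Finally, let $d=2$ and insert nothing. Suppose that $w\in\cN$ and $\zeta=w_1-w_2\ne0$. Then $\zeta^\top A_k\zeta\to0$, so $\zeta$ is not parallel to $u$. For large $k$, $u$ is thus a combination of $v_k$ and $\zeta$ with bounded coefficients. This gives $u^\top A_ku\to0$, a contradiction. Again $\cN=\cR$.
\end{IEEEproof}

For semialgebraic families, convergence itself fails and no additional weight is needed. To prove this, we first extract a curve of weights with a simple normal form.

\begin{lem}\label{lem:normal}
Let $\cW$ be a semialgebraic weight family that is not of finite type. In a suitable orthonormal basis of $\R^d$, there are matrices $W(s)\in\cW$ for $0<s<s_0$, a set $\cI\subset\underline d$, integers $k_i\ge0$ and vectors $g_i\in\R^d$ for $i\in\cI$, and a constant $C$, with the following properties.
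\begin{enumerate}
\item[(i)] Each $g_i$ vanishes in the coordinates indexed by $\cI$. Some $g_i$ is nonzero, and $k_i\ge1$ whenever $g_i\ne0$.
\item[(ii)] Put $f_i(s,z)=s^{-k_i}e_i^\top z+g_i^\top z$ and $f=(f_i)_{i\in\cI}$. For all $z\in\R^d$ and $0<s<s_0$,
\[
\|W(s)^{1/2}z\|\le C\big(\|f(s,z)\|+s\|z\|\big),\qquad
\|f(s,z)\|\le C\big(\|W(s)^{1/2}z\|+s\|z\|\big).
\]
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Take $u$ from Lemma \ref{lem:local}. By \eqref{eq:escape} and compactness, the closure of the semialgebraic set
\[
\big\{(A,v,\epsilon)\;\big|\;A\in\cW,\ \tr A=1,\ \|v-u\|<\epsilon,\ v^\top Av<\epsilon\,u^\top Au\big\}
\]
contains a point with $\epsilon=0$. Lemma \ref{lem:curve} gives an analytic curve $(A(s),v(s),\epsilon(s))$ that starts at this point and lies in the set for $s>0$. By Lemma \ref{lem:local}, the multiples of $\{A(s)\mid0<s<s_0\}$ do not form a family of finite type for any $s_0\in(0,1)$.

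Write $A(s)=Q(s)^\top\Lambda(s)Q(s)$ as in Lemma \ref{lem:rellich}, and choose the basis so that $Q(0)=I$. Replace $s$ by $s^2$. Each diagonal entry of $\Lambda$ is now either identically zero or equal to $s^{2m_i}$ times a positive analytic function, with an integer $m_i\ge0$. In the first case put $m_i=\infty$ and $s^\infty=0$. Define
\[
F(s)=\diag(s^{m_1},\dots,s^{m_d})\,Q(s).
\]
For small $s>0$, each of $\|A(s)^{1/2}z\|$ and $\|F(s)z\|$ is at most a constant times the other. Call an entry $F_{ji}$ \emph{exceptional} if its order of vanishing at $s=0$ is less than $m_i$, where $i$ is its column index.

We use the following observation twice. Let $\cI$ be a nonempty set of indices with finite $m_i$ whose columns have no exceptional entry, and let $D=\diag(s^{m_i})_{i\in\cI}$. Then
\[
P(s)=F_{\cI\cI}D^{-1}=DQ_{\cI\cI}D^{-1}
\]
is analytic at zero, and $\det P(s)=\det Q_{\cI\cI}(s)\to1$. Hence $P^{-1}$ is also analytic at zero.

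Suppose that no entry is exceptional, and take $\cI=\{i\mid m_i<\infty\}$. All rows and columns of $F$ outside $\cI$ vanish, so $\|Fz\|=\|PDz_\cI\|$. For small $s$, $A(s)$ is then uniformly comparable to a diagonal matrix. This gives a family of finite type, a contradiction.

Let $p$ be the least order of an exceptional entry. Put $\cI=\{i\mid m_i\le p\}$, $\cJ=\underline d\setminus\cI$, and $k_i=p-m_i$ for $i\in\cI$. By minimality of $p$, the columns in $\cI$ have no exceptional entry, and all entries of the columns in $\cJ$ have order at least $p$. The rows in $\cJ$ are $O(s^{p+1})$. An exceptional entry of order $p$ therefore lies in the block $F_{\cI\cJ}$. It follows that
\[
\Gamma(s)=s^{-p}P(s)^{-1}F_{\cI\cJ}(s)
\]
is analytic at zero, with $\Gamma(0)\ne0$. Let $g_i^\top$ be row $i$ of $\Gamma(0)$, extended by zeros in the coordinates $\cI$. We have
\[
\diag(s^{k_i})\,\Gamma(s)=F_{\cI\cI}^{-1}F_{\cI\cJ}=Q_{\cI\cI}^{-1}Q_{\cI\cJ}\to0,
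\]
so $g_i=0$ when $k_i=0$. This proves (i). Finally,
\[
s^{-p}(Fz)_\cI=P(s)\big(f(s,z)+O(s\|z\|)\big),\qquad s^{-p}(Fz)_\cJ=O(s\|z\|).
\]
Thus (ii) holds for $W(s)=s^{-2p}A(s)$ and small $s_0$.
\end{IEEEproof}

We now place three nearby members of this curve on the edges of a triangle. Their leading terms cancel around the cycle, and what remains imposes a linear constraint that can be chosen freely.

\begin{lem}\label{lem:triangle}
Let $\cW$ be as in Lemma \ref{lem:normal}. There is a unit vector $u\in\R^d$ with the following property. For every orthonormal pair $y,y'\in\R^3$ orthogonal to $\mathbf 1_3$, there are three-agent Laplacians $L_s$ with weights in $\cW$ such that, as $s\downarrow0$,
\[
e^{-L_s}(y\otimes u)\to y\otimes u,\qquad e^{-L_s}(y'\otimes u)\to0.
\]
\end{lem}

\begin{IEEEproof}
Work in the basis of Lemma \ref{lem:normal}. Fix $i_0\in\cI$ with $g_{i_0}\ne0$, and set $u=g_{i_0}/\|g_{i_0}\|$. Indices $j$ are taken modulo three. To $x\in\R^{3d}$ associate the differences $z_j=x_j-x_{j+1}$. This maps $\cR^\perp$ isomorphically onto the triples with $\sum_jz_j=0$.

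Since the entries of $y'$ sum to zero, there are numbers $\sigma_j$ with $\sigma_j-\sigma_{j-1}=y'_j$. Put $\zeta_j=y_j-y_{j+1}$. Then
\begin{equation}
\sum_j\sigma_j\,u^\top z_j=(y'\otimes u)^\top x,\qquad\sum_j\zeta_j=0,\qquad\sum_j\sigma_j\zeta_j=y^\top y'=0. \label{eq:sigma}
\end{equation}
For small $s>0$, let $s_j=s(1+\sigma_j\sqrt s)$, and give the edge $(j,j+1)$ the weight $s^{-3/2}W(s_j)$. The resulting Laplacian satisfies
\begin{equation}
x^\top L_sx=s^{-3/2}\sum_j\|W(s_j)^{1/2}z_j\|^2. \label{eq:Ls}
\end{equation}
For $i\in\cI$, write $\theta_{ij}=(s_j/s)^{k_i}=1+k_i\sigma_j\sqrt s+O(s)$.

We prove the second limit first. For every $x$, the identity $\sum_jz_j=0$ and \eqref{eq:sigma} give
\begin{align*}
\sum_j\theta_{i_0j}\,f_{i_0}(s_j,z_j)&=s^{-k_{i_0}}\sum_je_{i_0}^\top z_j+\sum_j\theta_{i_0j}\,g_{i_0}^\top z_j\\
&=k_{i_0}\|g_{i_0}\|\sqrt s\,(y'\otimes u)^\top x+O(s\|x\|).
\end{align*}
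By Lemma \ref{lem:normal}(ii) and \eqref{eq:Ls}, the left side is $O\big(s^{3/4}(x^\top L_sx)^{1/2}+s\|x\|\big)$. Since $k_{i_0}\ge1$, there is a constant $C'$, independent of $s$ and $x$, such that
\[
|(y'\otimes u)^\top x|\le C's^{1/4}\big((x^\top L_sx)^{1/2}+\|x\|\big).
\]
Take $x=e^{-L_s}\xi$ with $\|\xi\|=1$. Then $\|x\|\le1$, and $x^\top L_sx\le1$ because $\lambda e^{-2\lambda}\le1$. Maximizing over $\xi$ and using the symmetry of $e^{-L_s}$, we get $\|e^{-L_s}(y'\otimes u)\|\le2C's^{1/4}$.

For the first limit, put $\delta_i=\frac13\sum_j\theta_{ij}\zeta_j$, which is $O(s)$ by \eqref{eq:sigma}. Define
\[
z_j=\zeta_ju-\sum_{i\in\cI}s^{k_i}(g_i^\top u)(\theta_{ij}\zeta_j-\delta_i)\,e_i.
\]
These three vectors sum to zero, so they are the differences of a unique $x^s\in\cR^\perp$. By Lemma \ref{lem:normal}(i), $z_j=\zeta_ju+O(s)$, and hence $x^s=y\otimes u+O(s)$. Since $u$ and all $g_i$ vanish in the coordinates $\cI$, substitution gives
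\[
f_i(s_j,z_j)=(g_i^\top u)\,\delta_i/\theta_{ij}=O(s)\qquad(i\in\cI).
\]
Lemma \ref{lem:normal}(ii) and \eqref{eq:Ls} now yield $(x^s)^\top L_sx^s=O(s^{1/2})$. By \eqref{eq:near}, $\|e^{-L_s}(y\otimes u)-y\otimes u\|=O(s^{1/4})$.
\end{IEEEproof}

It remains to use a classical device: many projections onto slowly turning lines rotate a vector with little loss of length. This device underlies the divergent products in \cite{km}, and it is related to the freezing phenomenon recalled in \cite[Remark 1.2]{cmp}. Lemma \ref{lem:triangle} makes it available within the given family.

\begin{thm}\label{thm:three}
Let $\cW$ be a semialgebraic weight family that is not of finite type. There is a three-agent network with weights in $\cW$, satisfying \textbf{Assumption 2}, for which some solution has no limit. If the matrices in $\cW$ have no common nonzero null vector, the network can be chosen so that the edges $(1,2)$ and $(2,3)$ are persistent, and hence \eqref{eq:crit} holds.
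\end{thm}

\begin{IEEEproof}
With $u$ from Lemma \ref{lem:triangle}, define the unit vectors
\[
\xi(\phi)=\Big(\frac{\cos\phi}{\sqrt6}\,[1,1,-2]^\top+\frac{\sin\phi}{\sqrt2}\,[1,-1,0]^\top\Big)\otimes u.
\]
Agents $1$ and $2$ agree in the state $\xi(0)$, and agents $2$ and $3$ agree in the state $\xi(\pi/3)$.

The network consists of rounds $l=0,1,\dots$. In round $l$, let $m=6\cdot2^{l+4}$ and $\xi_j=\xi(2\pi j/m)$. For each $j\in\underline m$, we have $\xi_{j-1}=\cos(2\pi/m)\,\xi_j-\sin(2\pi/m)\,\xi(2\pi j/m+\pi/2)$. Lemma \ref{lem:triangle} therefore provides a Laplacian $L^j$ with $\|e^{-L^j}\xi_{j-1}-\cos(2\pi/m)\,\xi_j\|\le m^{-2}$. Consequently,
\[
\|e^{-L^j}\xi_{j-1}-\xi_j\|\le(2\pi^2+1)m^{-2}\le21m^{-2}.
\]
The round applies the stages $L^1,\dots,L^m$ in order. Transition matrices have norm at most one, so these errors at most add up. Their total over all rounds is at most $\sum_{l\ge0}21/(6\cdot2^{l+4})<1/2$. The solution starting from $\xi(0)$ thus comes within $1/2$ of both $\xi(0)$ and $\xi(\pi)=-\xi(0)$ in every round. It has no limit.

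If there is no common nonzero null vector, some finite list of matrices from $\cW$ has a positive definite sum. At the start of each round, insert one stage for each of these matrices, placed on the edge $(1,2)$ alone. After the stage $L^{m/6}$, do the same on the edge $(2,3)$. The inserted stages fix $\xi(0)$ and $\xi(\pi/3)$, respectively, so the error bound is unchanged. Both edges are now persistent, and therefore $\cN=\cR$.
\end{IEEEproof}

These results combine into a classification.

\begin{thm}\label{thm:class}
Let $\cW$ be a weight family. Consider the following statements, where (b)--(d) are asserted for every $n\ge2$ and every network with weights in $\cW$.
\begin{enumerate}
\item[(a)] The family $\cW$ is of finite type.
\item[(b)] Every solution converges, and the set of limits is $\cN$.
\item[(c)] Every solution converges.
\item[(d)] Average consensus holds if and only if \eqref{eq:crit} holds.
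\end{enumerate}
Then (a) is equivalent to (b), and it implies (c) and (d). If $\cW$ is semialgebraic, then (a) is equivalent to (c). If $d=2$, or if $\cW$ is semialgebraic and has no common nonzero null vector, then (a) is equivalent to (d). All of this remains true when only networks with $n\le3$ that satisfy \textbf{Assumption 2} are considered.
\end{thm}

\begin{IEEEproof}
By Theorem \ref{thm:main}, (a) implies the other statements. Suppose that (a) fails. Theorem \ref{thm:two} refutes (b), and it refutes (d) when $d=2$. Theorem \ref{thm:three} refutes (c) and (d) under the stated semialgebraic hypotheses.
\end{IEEEproof}

\begin{rem}
If $\cW$ has a common nonzero null vector, then neither consensus nor \eqref{eq:crit} can occur, and (d) holds trivially. For families that are not semialgebraic, we do not claim that (c) implies (a), nor that (d) implies (a) when $d\ge3$.
\end{rem}

\section{Examples}\label{sec:examples}

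Consider first the three networks of \cite[\S VI]{pan}, with $n=4$ and $d=2$. In $\cG_1$, the edge $(1,2)$ is positive definite and $A_{23}=[1,1]^\top[1,1]$. In $\cG_2$, the edge $(2,4)$ is positive definite and $A_{34}=e_1e_1^\top$. In $\cG_3$, the only edge is $(2,3)$, and it is positive definite. That paper establishes consensus for one periodic schedule. Take instead
\[
L(t)=w_1(t)L(\cG_1)+w_2(t)L(\cG_2)+w_3(t)L(\cG_3)
\]
with arbitrary locally integrable gains $w_r\ge0$. This network is of finite type, and $\cN$ is the intersection of the spaces $\nul(L(\cG_r))$ over those $r$ with $\int_0^\infty w_r=\infty$. Agent $1$ has an edge only in $\cG_1$, and agent $4$ only in $\cG_2$. A common null vector of these two Laplacians has $v_1=v_2=v_4$, with $v_3-v_2$ orthogonal to both $[1,1]^\top$ and $e_1$. It therefore lies in $\cR$. By Theorem \ref{thm:main}, average consensus holds if and only if
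\[
\int_0^\infty w_1\,dt=\int_0^\infty w_2\,dt=\infty.
\]

For instance, let $w_3\equiv1$. On $[2^j,2^j+1)$, $j\ge1$, let $w_1=1/j$ if $j$ is odd and $w_2=1/j$ if $j$ is even, and let these two gains vanish otherwise. Consensus holds, but the test \eqref{eq:gpe} on $\cR^\perp$ fails for every partition of time. Indeed, a span with $a_l>0$ contains a whole gap $[2^j+1,2^{j+1})$. Its term in \eqref{eq:gpe} is then at most $1/b_l\le1/\big((2^j-1)\|L(\cG_3)\|\big)$, and distinct spans contain distinct gaps.

The second example shows where finite type ends. For a positive integer $\nu$, let $\cW_\nu$ be the semialgebraic family of nonnegative multiples of the positive definite matrices
\[
W_\nu(s)=\begin{bmatrix}1&s\\ s&s^2+s^\nu\end{bmatrix},\qquad0<s\le1.
\]
For $\nu\le2$, the matrix $W_\nu(s)$ lies between $1-1/\sqrt2$ and $1+1/\sqrt2$ times its diagonal part. The family is then of finite type, although its condition numbers are unbounded, and Theorem \ref{thm:main} applies. For $\nu\ge3$, take $u=e_2$ and $v=[-s,1]^\top$. Then
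\[
\frac{v^\top W_\nu(s)v}{u^\top W_\nu(s)u}=\frac{s^\nu}{s^2+s^\nu}\to0\qquad(s\downarrow0),
\]
so the family is not of finite type, by Lemma \ref{lem:local}. By Theorem \ref{thm:three}, three agents can oscillate forever, although every edge that is present is positive definite and the persistent edges contain a spanning tree.

Two agents cannot oscillate with these weights. The form $z^\top W_\nu(s)z=(z_1+sz_2)^2+s^\nu z_2^2$ is positive for all $s\in[0,1]$ whenever $z_1\ne0$. Let $z=x_1-x_2$ along a solution and fix $\epsilon>0$. By compactness, there is a constant $C_\epsilon$ such that $\|\dot z\|\le-C_\epsilon\frac{d}{dt}\|z\|^2$ at almost every time at which $|z_1|\ge\epsilon$. Thus $\max\{|z_1|,\epsilon\}$ has bounded variation for every $\epsilon>0$, and $|z_1|$ converges. Since $\|z\|$ converges, so does $|z_2|$, and by continuity so does $z$. The number of agents in Theorem \ref{thm:three} is therefore minimal in general.

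\section{Conclusion}\label{sec:conclusion}

On undirected networks of finite type, the integrated Laplacian determines the set of limit states and decides average consensus, under local integrability alone. Among weight families, finite type is also necessary for this description of the limits. Among semialgebraic families, it is necessary even for the convergence of all solutions. When the comparability constant grows, the series \eqref{eq:series} gives the exact worst-case threshold. Our bound on $1/c$ is exponential in the number of pairs of an edge and a direction. Its optimal size remains open, as does the classification of convergence for families that are not semialgebraic.

\end{document}
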